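# Maximum likelihood in the spiked population model: phase transition and optimal shrinkage in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-constrained maximum likelihood for an $n\times m$ matrix of independent observations from an exponential family, when $n/m\to c$ and the ranks are fixed. The signal consists of strong factors and of a weak part at the noise level. The Fisher information has a continuous positive profile, which need not be a product of row and column effects. For Gaussian noise with known variances, the rank is the only constraint. For other families, the likelihood is maximized in a shrinking entrywise neighbourhood of the strong part.

We obtain a variational formula for the limit of the deviance and deduce a phase transition. Below a threshold, each extra component gains $(\sqrt n+\sqrt m)^2$ to first order and the fit is uncorrelated with the weak signal. For one weak factor, the critical Fisher-weighted energy is always less than twice its white noise value, and the factor two is sharp. With one extra component, the transition is continuous and explicit for nearly separable profiles. For other profiles it can be discontinuous, and maximum likelihood can miss a factor that ordinary PCA recovers. Finally, we construct a generalized SURE whose minimizer gives asymptotically optimal weights to the fitted components.

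## 1. Introduction

### 1.1 Low rank estimation in an exponential family

Count tables, radar images and measurements with individual error bars all form matrices whose entries have unequal noise levels. We consider a data matrix $Y\in\mathbb R^{n\times m}$ with independent entries, whose log-likelihood is, up to a constant,
$$\ell(X)=\sum_{i,j}\omega_{ij}\big[\eta(X_{ij})Y_{ij}-A(\eta(X_{ij}))\big].\tag{1.1}$$
Here $A$ is a log-partition function, $\eta$ is a link, and the $\omega_{ij}>0$ are known weights. This covers Poisson and Gamma data with mean $X$, logistic models, and Gaussian data with known variances $1/\omega_{ij}$.

For white Gaussian noise of variance $1/m$ and $n/m\to c$, low rank denoising rests on three facts.

- The noise singular values stop at the bulk edge $c_+=1+\sqrt c$.
- A component of size $\sigma$ is visible exactly when $\sigma^2>\sqrt c$ [BBP05, BN12].
- The visible components have an optimal data-driven shrinkage [Nad14, GD17].

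Bigot, Deledalle and Féral [BDF17] recovered the third fact from Stein's unbiased risk estimate (SURE). For Poisson and Gamma data, they proposed to charge each component $(\sqrt n+\sqrt m)^2$ on the deviance scale, and then to choose its weight by a generalized SURE. Their asymptotic theory is confined to white Gaussian noise, and they note that no bulk edge is available for other families. This paper establishes counterparts of all three facts in model (1.1).

### 1.2 The class of likelihood estimators

The estimators of [BDF17] keep the singular vectors of $Y$. We study instead the maximizers of (1.1) under a rank constraint, which coincide with the truncated SVD for white noise. They are known as weighted low-rank approximations [GZ79, SJ03] or as exponential family PCA [CDS01].

The Fisher information is called *separable* if it is a product of a row effect and a column effect. In that case the weighted problem reduces to an SVD by rescaling. For general weights it has no spectral solution, and it is NP-hard in the worst case [GG11]. A Poisson mean with two strong factors already has non-separable information.

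Suppose that $X$ has $r$ strong factors. We write $\hat X_k$ for the fit of rank $r+k$, and
$$D_k=2\big[\ell(\hat X_k)-\ell(\hat X_0)\big]$$
for the deviance explained by the $k$ extra components.

### 1.3 Main contributions

All results hold under Assumptions 2.1 and 2.2: fixed ranks, proportional dimensions, a continuous positive information profile and, outside the Gaussian case, a shrinking search region. They are first-order statements about global maximizers. We do not study fluctuations or algorithms.

#### 1.3.1 The limit of the deviance

Let $m\sigma^2$ be the Fisher-weighted energy of the part of the weak signal that the strong factors cannot absorb. Theorem 2.1 shows that $D_k/m$ converges to the value $\mathcal D_k(\sigma)$ of a deterministic variational problem. Where it exists, the derivative of $\mathcal D_k$ gives the overlap with the signal and the loss.

#### 1.3.2 The bulk edge and the phase transition

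Theorem 3.1 gives a threshold $\sigma_k^*>0$. Below it, $\mathcal D_k=kc_+^2$ whatever the profile, and the overlap vanishes. Above it, $\mathcal D_k>kc_+^2$ and the overlap is positive.

For one weak factor, $(\sigma_1^*)^2$ lies in $(0,2\sqrt c)$, and both ends of this interval are approached. For nearly separable profiles, the threshold is the solution of a singular value problem (Theorem 3.2). On the other hand, for square matrices the squared correlation with the signal can jump at the threshold from $0$ to nearly $1/2$ (Proposition 3.3).

#### 1.3.3 A generalized SURE for the fitted components

Theorem 4.1 estimates the degrees of freedom of each component by a fixed-point iteration computed from the fit. The resulting weights asymptotically match the best weights in hindsight, in Fisher-weighted quadratic loss and at every signal strength.

### 1.4 Related results in the literature

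For joint maximum likelihood in generalized factor models, Chen and Li [CL22] obtain optimal rates. They select the rank consistently when the squared factor strength is of larger order than $\max(n,m)$, and they ask for a refinement that captures the dependence on the aspect ratio. We work at the critical order and find the constants.

At that order, exact results for non-separable profiles concern other procedures. Bayes estimators and spectral methods adapted to a prior are studied in [BR22, GKKZ22, DK25]. Normalizations that precede an SVD are developed in [LZK22, LSPLK26], and the use of Sinkhorn scaling to recover the white noise edge comes from [LZK22]. Separable noise is treated in [ZM24]. To our knowledge, the spiked model had not been solved for the likelihood maximizer with non-separable information, even for Gaussian noise and rank one.

Several ingredients of the proofs are borrowed. The reduction of a likelihood to its score is the channel universality of [LKZ15], and our Gaussian replacement follows [CH06]. The upper bound combines Lehner's inequality [Leh99] with matrix concentration [BBvH23, BvH24]. For $k=1$, the noise term of our functional has the form of the ground state energy of a multi-species spherical spin glass [HS23].

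### 1.5 Organization of the paper

Section 2 introduces the model and the variational formula. Section 3 describes the phase transition, and Section 4 treats shrinkage. The proofs of the main results are in Appendix A.

## 2. Spiked population model in exponential families

### 2.1 Strong and weak factors

**Assumption 2.1.**

- $n/m\to c\in(0,1]$.
- Rows and columns carry labels $s_i\in\mathcal S$ and $t_j\in\mathcal T$ in compact metric spaces. The measures $m^{-1}\sum_i\delta_{s_i}$ and $m^{-1}\sum_j\delta_{t_j}$ converge weakly to measures $\mu$ and $\nu$ of full support. Their masses are thus $c$ and $1$.
- $\omega_{ij}=\omega(s_i,t_j)$ with $\omega$ continuous and positive.
- $X=X^0+\sigma\mathbf R$ with $\sigma\ge0$ fixed, where
$$X^0_{ij}=U(s_i)\cdot V(t_j),\qquad \mathbf R_{ij}=m^{-1/2}R(s_i,t_j).$$
The functions $U$, $V$, $R$ are continuous. Each of $U$ and $V$ has $r\ge0$ linearly independent coordinates.
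- On an open interval containing the range of $U\cdot V$, the link $\eta$ is analytic, takes values in the interior of the natural parameter space, and satisfies $\eta'\ne0$ and $A''\circ\eta>0$.

The estimators do not use the labels. For example, if the factors have bounded i.i.d. rows, these rows can serve as labels.

The Fisher information profile is
$$a(s,t)=\omega(s,t)\,\eta'(x)^2A''(\eta(x)),\qquad x=U(s)\cdot V(t).$$
We denote its extreme values by $a_-$ and $a_+$, and put $a_{ij}=a(s_i,t_j)$. For matrices, $\langle B,B'\rangle_a=\sum a_{ij}B_{ij}B'_{ij}$. For functions, $\langle f,g\rangle_a=\iint afg\,d\mu\,d\nu$.

Our loss is $\|\hat X-X\|_a^2$. It is asymptotically equivalent to twice the Kullback–Leibler loss, in either direction, when $\hat X$ is entrywise consistent.

Let $f^\perp$ be the $a$-orthogonal projection of $f$ onto the complement of the tangent space $\{\alpha(s)\cdot V(t)+U(s)\cdot\beta(t)\}$. We normalize $R$ by $\|R^\perp\|_a=1$.

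For a possibly random search set $\mathcal K$, let $\hat X_k$ maximize $\ell$, to within $1$, among the matrices of $\mathcal K$ of rank at most $r+k$.

**Assumption 2.2.** With probability tending to one, $\mathcal K$ contains all $X'$ with $\|X'-X^0\|_\infty\le m^{-1/3}$, where $\|\cdot\|_\infty$ is the largest absolute entry. Unless $Y$ is Gaussian with mean $X$, we also require that $\sup_{X'\in\mathcal K}\|X'-X^0\|_\infty\to0$ in probability.

For Gaussian data one may therefore take $\mathcal K=\mathbb R^{n\times m}$. Whenever $\mathbb EY=X$, as in [BDF17], one may take the entrywise ball of radius $m^{-1/4}$ around the rank $r$ truncated SVD of $Y$ (Section A.9).

Some restriction is necessary. In the logistic model with $X=0$, a rank one matrix can fit one row arbitrarily well. This gains a deviance of $2m\log2$, which exceeds $mc_+^2$ when $c\le0.03$.

### 2.2 The variational formula

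A *state* of order $k$ is a quadruple $\pi=(u,P,v,Q)$. Here $u\in L^2(\mu;\mathbb R^k)$ and $v\in L^2(\nu;\mathbb R^k)$, while $P$ and $Q$ are integrable functions on $\mathcal S$ and $\mathcal T$ with values in the positive semidefinite $k\times k$ matrices. One should think of $u(s)$ and $P(s)$ as the mean and covariance of the fitted factors among the rows with label $s$.

Write $\mathcal AQ(s)=\int a(s,t)Q(t)\,d\nu(t)$ and $\mathcal AP(t)=\int a(s,t)P(s)\,d\mu(s)$. Let $v_s$ be the residual of the least squares regression of $v$ on $V$ in $L^2(a(s,\cdot)\nu)$. Define $u_t$ symmetrically, and set
$$\Lambda(s)=\int a(s,\cdot)\,v_sv_s^{\top}d\nu,\qquad \Lambda'(t)=\int a(\cdot,t)\,u_tu_t^{\top}d\mu,$$
$$\Sigma=\Lambda+\mathcal AQ,\qquad \Sigma'=\Lambda'+\mathcal AP.$$
Let $F(P,\Sigma)$ be the nuclear norm of $P^{1/2}\Sigma^{1/2}$. The correlation with the noise, the correlation with the signal, and the squared norm of a state are
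$$G=\int F(P,\Sigma)\,d\mu+\int F(Q,\Sigma')\,d\nu,\qquad S=\langle u\cdot v,R^\perp\rangle_a,$$
$$N=\int\operatorname{tr}(P\mathcal AQ+P\Lambda)\,d\mu+\int\operatorname{tr}(Q\Lambda')\,d\nu+\|(u\cdot v)^\perp\|_a^2 .$$
We define
$$\mathcal D_k(\sigma)=\sup_\pi\mathcal F(\pi),\qquad \mathcal F=2G+2\sigma S-N.\tag{2.1}$$
This is an even convex function of $\sigma$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for each fixed $k\ge1$,*
$$\frac{D_k}{m}\to\mathcal D_k(\sigma),\qquad \frac1m\|\hat X_k-\hat X_0\|_a^2\to\mathcal D_k(\sigma)$$
*in probability. The overlap $\frac2m\langle\hat X_k-\hat X_0,\mathbf R\rangle_a$ lies within $o_P(1)$ of $[\mathcal D_k'(\sigma-),\mathcal D_k'(\sigma+)]$. If $\mathcal D_k$ is differentiable at $\sigma$, then for $w\in[0,1]$, in probability,*
$$\frac1m\big\|\hat X_0+w(\hat X_k-\hat X_0)-X\big\|_a^2\to r(1+c)+\sigma^2-w\sigma\mathcal D_k'(\sigma)+w^2\mathcal D_k(\sigma).$$

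In particular, $(\sqrt{\mathcal D_k})'$ is the limiting cosine between $\hat X_k-\hat X_0$ and the part of $\mathbf R$ orthogonal to the tangent space.

### 2.3 Elementary properties

We use the standard formula
$$2F(P,\Sigma)=\inf_{x\succ0}\operatorname{tr}(x^{-1}P+x\Sigma).\tag{2.2}$$
For invertible $P$ and $\Sigma$, the minimizer is the positive solution of $x\Sigma x=P$, and each of the two terms equals $F(P,\Sigma)$. The formula shows that $F$ is concave and increasing.

Put $e=N-\int\operatorname{tr}(P\Sigma)\,d\mu$ and $e'=N-\int\operatorname{tr}(Q\Sigma')\,d\nu$. Both are nonnegative. Since $F(P,\Sigma)^2\le k\operatorname{tr}(P\Sigma)$, the Cauchy–Schwarz inequality gives
$$G\le\sqrt{kc(N-e)}+\sqrt{k(N-e')},\qquad |S|\le\sqrt N.\tag{2.3}$$

For $w\in\mathbb R^k$ and $W=\operatorname{diag}(w)$, let $\pi^w=(Wu,WPW,v,Q)$. As functions of $w$, $G(\pi^w)$ is convex and homogeneous, $S(\pi^w)$ is linear, and $N(\pi^w)$ is a quadratic form. Optimizing a common scale gives
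$$\sqrt{\mathcal D_k(\sigma)}=\sup_{N=1}(G+\sigma S).\tag{2.4}$$

The three functionals are unchanged by each of the following operations:

1. adding linear functions of $U$ to $u$, and of $V$ to $v$;
2. replacing $\pi$ by $(Lu,LPL^\top,L^{-\top}v,L^{-\top}QL^{-1})$, for an invertible matrix $L$;
3. replacing $(a,R,U,V)$ by $(af^{-2}g^{-2},fgR,fU,gV)$ and $\pi$ by $(fu,f^2P,gv,g^2Q)$, for positive continuous $f(s)$ and $g(t)$.

By the first, we may take a state to be *centered*, meaning that $u\perp U$ in $L^2(\mu)$ and $v\perp V$ in $L^2(\nu)$. Put $M=\int(P+uu^\top)d\mu$ and $M'=\int(Q+vv^\top)d\nu$. A centered state satisfies
$$a_-\operatorname{tr}(MM')\le N\le a_+\operatorname{tr}(MM'),\qquad \Sigma\succeq a_-M',\qquad e\ge a_-\!\int u^\top M'u\,d\mu,\tag{2.5}$$
and symmetrically for $\Sigma'$ and $e'$.

By (2.3), only states with bounded $N$ matter in (2.1). By (2.5) and the second operation, we may then restrict to states with $\operatorname{tr}M$ and $\operatorname{tr}M'$ less than a constant. We call such states *bounded*.

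## 3. Bulk edge and phase transition

### 3.1 Existence and range of the threshold

By the continuous form of Sinkhorn scaling [Beu60], there are positive continuous functions $P_0$ and $Q_0$ with
$$P_0\,\mathcal AQ_0=1/c,\qquad Q_0\,\mathcal AP_0=1.\tag{3.1}$$
The state $(0,P_0,0,Q_0)$ has $N=1$ and $G=c_+$. Appending a multiple of it to a state of order $k-1$ gives
$$\mathcal D_k\ge\mathcal D_{k-1}+c_+^2,\qquad\mathcal D_0=0.\tag{3.2}$$
With (2.3), this shows that $\mathcal D_k(0)=kc_+^2$.

We measure non-separability by $\kappa$, the infimum of $a_+/a_-$ over the rescalings in the third operation above.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let*
$$\sigma_k^*=\inf_{S>0}\frac{c_+\sqrt{kN}-G}{S},$$
*where the infimum is over states of order $k$.*

1. *$\mathcal D_k(\sigma)=kc_+^2$ if and only if $\sigma\le\sigma_k^*$.*
2. *The overlap tends to zero in probability if $\sigma<\sigma_k^*$. If $\sigma>\sigma_k^*$, it exceeds a positive constant with probability tending to one.*
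3. *$c^{1/4}/\kappa\le\sigma_k^*<\infty$.*
4. *If the kernel $R$ has rank at most $j\le k$, then $(\sigma_k^*)^2<2j\sqrt c$.*

Thus the penalty $(\sqrt n+\sqrt m)^2$ of [BDF17] is, to first order, the minimal penalty for the maximized likelihood. A smaller multiple of it retains a component with probability tending to one, even if $\sigma=0$. A larger multiple rejects the $(r+1)$-th component when $\sigma\le\sigma_1^*$. For a given $\sigma>\sigma_1^*$, a multiple close enough to one retains it.

For a separable profile and $R$ of rank one, rescaling to $a=1$ turns (2.4) into
$$\sqrt{\mathcal D_1}=\max_{0\le\alpha,\beta\le1}\Big[\sqrt{c(1-\alpha^2)}+\sqrt{1-\beta^2}+\sigma\alpha\beta\Big].$$
This gives the classical value $\mathcal D_1=(1+\sigma^2)(c+\sigma^2)/\sigma^2$ for $\sigma^2>\sqrt c$.

### 3.2 The case of nearly separable profiles

For scalar $u$ and $v$, put $\mathcal E(u)=\int Q_0\Lambda'\,d\nu$ and $\mathcal E'(v)=\int P_0\Lambda\,d\mu$, and let
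$$\lambda=\sup\big\{\langle uv,R^\perp\rangle_a:\ \mathcal E(u)=\mathcal E'(v)=1\big\}.$$
When $r=0$, this is the largest singular value of the kernel $\sqrt{cP_0(s)Q_0(t)}\,a(s,t)R(s,t)$.

**Theorem 3.2.** *Under Assumption 2.1, $\sigma_1^*\le c^{1/4}/\lambda$. There is $\kappa_0>1$, depending only on $c$, such that equality holds when $\kappa<\kappa_0$. In that case $\mathcal D_1'(\sigma_1^*)=0$, so the overlap leaves zero continuously.*

### 3.3 The case of a noisy patch

Let the labels be $+1$, $-1$ and $0$, in proportions $\varepsilon/2$, $\varepsilon/2$ and $1-\varepsilon$ on both sides. Take $R(s,t)$ proportional to $st$, and call its support the *patch*.

Let the variance be $\tau\ne1$ on the patch and $1$ elsewhere. The data are either Gaussian with $r=0$, or Poisson with $r=2$ and background mean $X^0$ equal to these variances.

**Proposition 3.3.** *In both models, as $\varepsilon\to0$:*

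1. *if $\tau=1/\varepsilon$, then $(\sigma_1^*)^2\to2\sqrt c$, and the limiting squared cosine has a jump at $\sigma_1^*$ whose size tends to $2\sqrt c/c_+^2$;*
2. *if $\tau=\varepsilon$, then $\sigma_1^*\to0$.*

*Proof.* For centered states we have $u_t=u$, $v_s=v$ and $(uv)^\perp=uv$. Call the nonzero labels group 1 and the zero label group 2. Let $E_{bb'}$ be the contribution of the groups $(b,b')$ to $N=\iint a(P+u^2)(Q+v^2)$. Then $E_{12}E_{21}=\tau E_{11}E_{22}$.

Let $\tau=1/\varepsilon$, $N=1$ and $\sigma^2\le2\sqrt c$. Let $\alpha^2$ be the share of $u^2$ in the integral of $P+u^2$ over group 1, and define $\beta^2$ likewise. Then
$$|S|\le\alpha\beta\sqrt{E_{11}},\qquad e\ge\alpha^2E_{12},\qquad e'\ge\beta^2E_{21}.$$
By (2.3),
$$G\le c_+-c^{1/4}\sqrt{ee'}\le c_+-c^{1/4}\sqrt{E_{22}/\varepsilon}\,|S|.$$
Hence $G+\sigma S>c_+$ requires $E_{22}<2\varepsilon$. In that case, the Cauchy–Schwarz inequality within each group gives
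$$G\le\sqrt{cE_{21}}+\sqrt{E_{12}}+5\sqrt\varepsilon\le\sqrt{(1+c)(1-S^2)}+5\sqrt\varepsilon .$$
The function $\sqrt{(1+c)(1-S^2)}+\sigma S$ has maximum $\sqrt{1+c+\sigma^2}$, attained only at $S=\sigma/\sqrt{1+c+\sigma^2}$. Thus, as $\varepsilon\to0$, the inequality $G+\sigma S>c_+$ forces $\sigma^2\to2\sqrt c$ and $S^2\to2\sqrt c/c_+^2$.

By Theorem 3.1, $(\sigma_1^*)^2<2\sqrt c$. Moreover, the derivative of (2.4), where it exists, is the limit of $S$ along maximizing sequences. This proves the first claim.

For $\tau=\varepsilon$, take $P=Q=0$ and $uv=\sigma R$ on group 1. On group 2, take $u=v=0$ and constants $P,Q$ such that $E_{22}=(1-\varepsilon)c_+^2$ and $E_{12}=E_{21}$. Then
$$\mathcal F\ge\sigma^2+(1-\varepsilon)c_+^2-2\sqrt\varepsilon\,\sigma c_+,$$
which exceeds $c_+^2$ when $\sigma\ge3c_+\sqrt\varepsilon$. ∎

In the first case, $\sigma\mathbf R$ has singular value asymptotic to $\sigma\sqrt{m/\varepsilon}$. By Lemma A.1 below, the noise has norm at most $4\sqrt m$ with probability tending to one. By Wedin's theorem, the $(r+1)$-th singular vectors of $Y$ are then within an angle $O(\sqrt\varepsilon/\sigma)$ of those of $\mathbf R$.

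So for any fixed $0<\sigma^2<2\sqrt c$ and small $\varepsilon$, ordinary PCA recovers the weak factor almost perfectly, while the likelihood fit is asymptotically uncorrelated with it.

## 4. Data-driven shrinkage of the fitted components

Fix $k$, and let $B_1,\dots,B_k$ be the terms $r+1,\dots,r+k$ in the SVD of $\hat X_k$. Write $B_l=m^{-1/2}\mathbf u_l\mathbf v_l^\top$ with $\|\mathbf u_l\|=\|\mathbf v_l\|$.

Let $\hat a_{ij}$ be the Fisher information at $\hat X_k$. Let $\hat U$ and $\hat V$ contain the first $r$ left and right singular vectors of $\hat X_k$. Denote by $\hat B_l$ the $\hat a$-orthogonal projection of $B_l$ onto the complement of $\{\alpha\hat V^\top+\hat U\beta^\top\}$. We consider the estimators
$$\hat X_w=\hat X_0+\sum_{l=1}^kw_l\hat B_l,\qquad w\in[0,1]^k.$$

For each row $i$, regress $\mathbf v_1,\dots,\mathbf v_k$ on $\hat V$ with weights $(\hat a_{ij}/m)_j$. Let $\hat\Sigma_i$ be the weighted Gram matrix of the residuals, and define $\hat\Sigma'_j$ symmetrically. Starting from zero, apply $L$ times the simultaneous update of $k\times k$ matrices
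$$x_i\leftarrow\Big[\tfrac1LI+\Big(\hat\Sigma_i-\tfrac1m\sum_j\hat a_{ij}y_j\Big)_+\Big]^{-1},\qquad y_j\leftarrow\Big[\tfrac1LI+\Big(\hat\Sigma'_j-\tfrac1m\sum_i\hat a_{ij}x_i\Big)_+\Big]^{-1},\tag{4.1}$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Then set
$$\widehat{\mathrm{DOF}}_l=\Big(\sum_ix_i\hat\Sigma_i+\sum_jy_j\hat\Sigma'_j\Big)_{ll},$$
$$\mathrm{GSURE}(w)=\Big\|\sum_l(1-w_l)\hat B_l\Big\|_{\hat a}^2+2\sum_lw_l\widehat{\mathrm{DOF}}_l .$$

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, put $C_\sigma=r(1+c)+\sigma^2-\mathcal D_k(\sigma)$. For every $\sigma\ge0$ and $\varepsilon>0$,*
$$\lim_{L\to\infty}\limsup_{m\to\infty}\mathbb P\Big(\sup_{w\in[0,1]^k}\big|\|\hat X_w-X\|_a^2-\mathrm{GSURE}(w)-mC_\sigma\big|>\varepsilon m\Big)=0.$$
*Hence, if $L$ grows slowly enough, a minimizer $\hat w$ of GSURE satisfies*
$$\|\hat X_{\hat w}-X\|_a^2=\min_{w\in[0,1]^k}\|\hat X_w-X\|_a^2+o_P(m).$$

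For $a=1$ and $k=1$, the fixed point of (4.1) with $L=\infty$ solves a quadratic equation. The weight becomes $\sqrt{(d-1-c)^2-4c}\,/d$, where $d=\lim D_1/m$. This is the rule of [GD17, BDF17].

## Appendix A. Proof of the main results

Constants $C$ do not depend on $m$. Inequalities between random quantities hold with probability tending to one.

### A.1 A technical result on the largest eigenvalue

**Lemma A.1.** *Let $z_p$ be $O(m^2)$ independent centered variables with unit variance and uniformly sub-exponential tails. Let $A_p$ be deterministic symmetric matrices of dimension $O(m)$ such that*
$$\Big\|\sum_pA_p^2\Big\|\le C,\qquad \sum_p(\operatorname{tr}A_pB)^2\le \frac Cm\|B\|_F^2\quad\text{for all }B.$$
*Then, for any deterministic $x\succ0$,*
$$\sum_pz_pA_p\preceq x^{-1}+\sum_pA_pxA_p+o_P(1)I.$$

*Proof.* The hypotheses give $\|A_p\|\le Cm^{-1/2}$, and the $z_p$ may be truncated at $\log^2m$. The spectral universality theorem of [BvH24] and the spectral inclusion theorem of [BBvH23] then give the following. For any deterministic symmetric $A_0$, the spectrum of $A_0+\sum z_pA_p$ lies within $o_P(1)$ of the spectrum of $A_0\otimes1+K+K^*$. Here $K=\sum A_p\otimes l_p$, and the $l_p$ are free creation operators, so that $l_p^*l_{p'}=\delta_{pp'}$.

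It remains to use Lehner's inequality [Leh99],
$$K+K^*\preceq x^{-1}+K^*xK=x^{-1}+\sum_pA_pxA_p,$$
and to take for $A_0$ the negative of the right-hand side. ∎

### A.2 Reduction to a quadratic problem

Let $\mathbf U$ and $\mathbf V$ have rows $U(s_i)$ and $V(t_j)$. Let $\Pi$ be the $a$-orthogonal projection onto $\mathbb T=\{\alpha\mathbf V^\top+\mathbf U\beta^\top\}$, and write $B^\perp=B-\Pi B$.

Let $X^0+\Delta\in\mathcal K$ have rank at most $r+k$. Expand in entrywise powers:
$$\ell(X^0+\Delta)-\ell(X^0)=\sum_{l\ge1}\langle C_l,\Delta^{\circ l}\rangle.$$
Entrywise, the coefficients satisfy
$$\mathbb EC_1=\sigma a\circ\mathbf R+O(m^{-1}),\qquad \mathbb EC_2=-a/2+O(m^{-1/2}),\qquad |\mathbb EC_l|\le C^l.$$
The matrix $Z=C_1-\mathbb EC_1$ has independent sub-exponential entries of variances $a_{ij}+o(1)$, so $\|Z\|\le C\sqrt m$.

By [Lat05], an $n\times m$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt m)$. Hence $\mathbb E\|C_l-\mathbb EC_l\|\le C^l\sqrt m$. The matrix $\Delta^{\circ l}$ has rank at most $(2r+k)^l$, so its nuclear norm is at most $C^l\|\Delta\|_\infty^{l-1}\|\Delta\|_F$. Therefore, uniformly in $\Delta$,
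$$2[\ell(X^0+\Delta)-\ell(X^0)]=q(\Delta)+o_P(1)\,(m+\|\Delta\|_F^2),$$
where
$$q(\Delta)=2\langle Z,\Delta\rangle+2\sigma\langle\mathbf R,\Delta\rangle_a-\|\Delta\|_a^2 .$$
For Gaussian data with mean $X$, this holds without error for all $\Delta$. Since $X^0\in\mathcal K$, it follows that $\|\hat X_k-X^0\|_F\le C\sqrt m$.

Put $\hat T=\Pi(Z/a+\sigma\mathbf R)$, with entrywise division. The quantity $\|\Pi(Z/a)\|_a^2$ is a quadratic form in independent variables of variance $1+o(1)$, given by a projection of rank $r(n+m-r)$. Thus
$$\|\Pi(Z/a)\|_a^2=mr(1+c)+o_P(m).\tag{A.1}$$
Define
$$\mathsf G(B)=\tfrac1m\langle Z,B^\perp\rangle,\qquad\mathsf S(B)=\tfrac1m\langle\mathbf R,B^\perp\rangle_a,\qquad\mathsf N(B)=\tfrac1m\|B^\perp\|_a^2,$$
and $\mathsf F=2\mathsf G+2\sigma\mathsf S-\mathsf N$. For $T\in\mathbb T$,
$$q(T+B)=\|\hat T\|_a^2-\|T+\Pi B-\hat T\|_a^2+m\mathsf F(B).\tag{A.2}$$

Let $\mathcal B$ be the set of matrices $m^{-1/2}\mathbf u\mathbf v^\top$, where $\mathbf u$ and $\mathbf v$ have $k$ columns and squared Frobenius norms at most $C_0m$. The constant $C_0$ is fixed and arbitrarily large. Let $\mathcal B_\infty$ be the subset where $\|B\|_\infty\le m^{-2/5}$.

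*From the estimator to $\mathcal B$.* The nonzero singular values of $X^0$ are of order $m$. By Wedin's theorem, the spans of $\hat U$ and $\hat V$ are within $Cm^{-1/2}$ of those of $\mathbf U$ and $\mathbf V$.

The matrix $\hat B=B_1+\dots+B_k\in\mathcal B$ is the compression of $\hat X_k$ to the complements of the former spans. It therefore differs by $O(1)$, in Frobenius norm, from the compression of $\hat X_k-X^0$ to the complements of the latter. So $\hat X_k-X^0=T+\hat B+E$, where $T\in\mathbb T$ and $E$ has bounded rank and norm. The term $E$ changes $q$ by $O(\sqrt m)$.

*From $\mathcal B_\infty$ to the search set.* For $B\in\mathcal B_\infty$, write $\hat T-\Pi B=\alpha\mathbf V^\top+\mathbf U\beta^\top$ with $\|\alpha\|_F,\|\beta\|_F\le C$. The normal equation of row $i$ gives
$$|\alpha_i|\le \frac Cm\Big|\sum_jZ_{ij}V(t_j)\Big|+C\|B\|_\infty+Cm^{-1/2}\le Cm^{-2/5},$$
and likewise for $\beta_j$. Hence $(\mathbf U+\alpha)(\mathbf V+\beta)^\top+B$ lies in $\mathcal K$ and has rank at most $r+k$. It differs from $X^0+\hat T+B^\perp$ by the bounded matrix $\alpha\beta^\top$.

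Applying both steps and (A.2), first with $k=0$, we obtain $\|\hat X_0-X^0-\hat T\|_a=o_P(\sqrt m)$ and
$$\sup_{\mathcal B_\infty}\mathsf F-o_P(1)\le\frac{D_k}m\le\mathsf F(\hat B)-\frac1m\|\hat X_k-\hat X_0-\hat B^\perp\|_a^2+o_P(1).\tag{A.3}$$

### A.3 Reduction to finitely many labels

Partition $\mathcal S$ and $\mathcal T$ into finitely many cells of small diameter, positive mass and null boundary. In the *cell model*, we replace $a,U,V,R$ by approximations that are constant on cells. We also rescale each $Z_{ij}$ so that its variance is exactly the new $a_{ij}$.

Suppose that these approximations have uniform error $\delta$. Then $\Pi$ changes by $O(\delta)$ in operator norm. By Lemma A.1, so does $Z/\sqrt m$. Since $B^\perp$ has bounded rank in both models, $\mathsf G,\mathsf S,\mathsf N$ change by $O(\delta)$ uniformly on $\mathcal B$. On bounded states, $\Sigma,\Sigma',S,N$ change by $O(\delta)$, and $G$ changes by $O(\sqrt\delta)$.

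To a factorization $B=m^{-1/2}\mathbf u\mathbf v^\top$ we attach the state $\pi_B$ formed by the empirical means and covariances of the rows of $\mathbf u$ and $\mathbf v$ in each cell. Let $\tilde u_i$ and $\tilde v_j$ be the centered rows. In the cell model, with empirical cell masses and with $s=s_i$, $t=t_j$,
$$\sqrt m\,B^\perp_{ij}=\tilde u_i\cdot\tilde v_j+\tilde u_i\cdot v_s(t)+u_t(s)\cdot\tilde v_j+(u\cdot v)^\perp(s,t).\tag{A.4}$$
Indeed, the right-hand side is orthogonal to $\mathbb T$ and differs from $\sqrt mB$ by an element of $\mathbb T$. Its four terms are mutually orthogonal. Hence $\mathsf N(B)=N(\pi_B)+o(1)$ and $\mathsf S(B)=S(\pi_B)+o(1)$.

The same decomposition applies to independent random vectors with conditional means $u,v$ and conditional covariances $P,Q$. In the cell model, one may condition either on the label or on the cell. So replacing the first and second moments of a state by their cell averages preserves $\Sigma,\Sigma',S,N$. It does not decrease $G$, since $F$ is concave and increasing. Thus states that are constant on cells suffice in the cell model.

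### A.4 Proof of Theorem 2.1

We work first in the cell model. Let $b$ range over the cells of both sides. Denote their masses by $\mu_b$, and write $P_b,\Lambda_b,\Sigma_b$ for the corresponding quantities on either side. Put $a_{bb'}=0$ for two cells on the same side.

**The noise term as a quadratic form.** In each cell, choose an orthonormal basis that starts with the constant vector. In these bases, the entries of $Z/\sqrt m$ remain uncorrelated, with variances $a_{bb'}/m$.

We form a symmetric matrix $H$ with the following sites.

- Each non-constant basis vector is a site. Two such sites on opposite sides are joined by the corresponding entry of $Z/\sqrt m$.
- Each ordered pair $(b,b')$ of opposite cells is an extra site. It is joined only to the sites of $b$, by the entries that pair them with the constant vector of $b'$.

Place on the ordinary sites the coordinates of $\tilde u/\sqrt m$ and $\tilde v/\sqrt m$. On the site $(b,b')$, place $\sqrt{\mu_{b'}}\,v_b(b')$ if $b$ is a row cell, and $\sqrt{\mu_{b'}}\,u_b(b')$ otherwise. This defines an array $\mathbf z$ with $k$ columns. The last term of (A.4) contributes $o_P(1)$ to $\mathsf G$. So, uniformly on $\mathcal B$,
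$$2\mathsf G(B)=\operatorname{tr}(\mathbf z^\top H\mathbf z)+o_P(1).$$

**Upper bound.** Fix $k\times k$ matrices $x_b\succ0$. Apply Lemma A.1 to $H\otimes I_k$. Take $x$ block diagonal, equal to $x_b$ on the sites of $b$ and to $\sqrt m\,I_k$ on the extra sites.

The resulting upper bound is block diagonal. Up to $o(1)$, it equals $x_b^{-1}+\sum_{b'}a_{bb'}\mu_{b'}x_{b'}$ on the sites of $b$, and $a_{bb'}\mu_bx_b$ on the site $(b,b')$. Therefore
$$2\mathsf G(B)\le\sum_b\mu_b\operatorname{tr}(x_b^{-1}P_b+x_b\Sigma_b)+o_P(1).$$
By compactness, finitely many choices of $(x_b)$ approximate the infimum (2.2) uniformly over bounded states. Hence
$$\mathsf G(B)\le G(\pi_B)+o_P(1)\quad\text{uniformly on }\mathcal B.\tag{A.5}$$

**Lower bound for Gaussian $Z$.** Fix a bounded state that is constant on cells. By continuity, we may assume that every $P_b$ is invertible. Let $x_b\succ0$ solve $x_b\Sigma_bx_b=P_b$, and put
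$$\Theta(y)_b=x_b\Big(\sum_{b'}a_{bb'}\mu_{b'}y_{b'}\Big)x_b,\qquad y^0_b=x_b\Lambda_bx_b .$$
Then $P=y^0+\Theta P$. The sequence $\Theta^lP$ decreases to a fixed point $y^\infty$ of $\Theta$, and
$$P=\sum_{l\ge0}\Theta^ly^0+y^\infty.\tag{A.6}$$

We build a forest of orthonormal vectors, of fixed depth $J$. Its roots are the extra sites, together with an independent uniform orthonormal $k$-frame among the sites of each cell. Process the vectors in breadth-first order. A vector $\psi$ has one child in each cell $b$ joined to it. This child is the normalized component of $(H\psi)|_b$ orthogonal to all vectors already built.

Conditionally on the products already revealed, each block of $H$ is a fresh Gaussian matrix on the complements of the processed vectors. Consequently, a child $\psi'$ in cell $b$ satisfies $\langle\psi',H\psi\rangle\to\sqrt{a_{bb'}\mu_b}$, where $a_{bb'}/m$ is the variance in the block concerned.

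All other matrix elements of $H$ between vectors of the forest tend to zero. Indeed, when $\psi$ is processed, its element with an existing unprocessed vector has conditional mean zero and variance $O(1/m)$. Vectors created after its children are orthogonal to the revealed parts of $H\psi$. Elements between two unprocessed leaves again have conditional mean zero and variance $O(1/m)$.

Set $\mathbf z=\sum_\psi\psi z_\psi^\top$, with coefficients $z_\psi\in\mathbb R^k$ chosen as follows.

- The extra sites carry the values prescribed by the state.
- The other roots in cell $b$ satisfy $\sum z_\psi z_\psi^\top=\mu_by_b^\infty/J$.
- A child $\psi'$ of $\psi$ in cell $b$ has $z_{\psi'}=\sqrt{a_{bb'}\mu_b}\,x_bz_\psi$.

In cell $b$, generation $l\ge1$ of the extra sites has Gram matrix $\mu_b(\Theta^{l-1}y^0)_b$. Each generation of the other roots has Gram matrix $\mu_by_b^\infty/J$. By (A.6), the total tends to $\mu_bP_b$ as $J\to\infty$.

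The edge leading to $\psi'$ contributes $z_{\psi'}^\top x_b^{-1}z_{\psi'}+o_P(1)$ to $\mathsf G$. So, as $m\to\infty$ and then $J\to\infty$,
$$\mathsf G\to\sum_b\mu_b\operatorname{tr}(x_b^{-1}P_b)=G,\qquad \mathsf S\to S,\qquad\mathsf N\to N.$$
The construction commutes with rotations of the ordinary sites of each cell. Each vector in a cell is therefore uniform on a sphere, and its entries in the original basis are $O(\sqrt{\log m/m})$. The matrix $B$ thus obtained belongs to $\mathcal B_\infty$.

**Lower bound for general $Z$.** Replace $\mathcal B_\infty$ by a subset that is a $\delta\sqrt m$-net in Frobenius norm, of cardinality at most $e^{C_\delta m}$. Let $\Phi=\beta^{-1}\log\sum e^{\beta m\mathsf F(B)}$, with the sum over the net. In expectation, $\Phi$ differs from $m\sup_{\mathcal B_\infty}\mathsf F$ by at most $(C\delta+C_\delta/\beta)m$.

The third derivative of $\Phi$ in $Z_{ij}$ is at most $C\beta^2$ times the Gibbs average of $|B^\perp_{ij}|^3$. The normal equations give $\|B^\perp\|_\infty\le Cm^{-2/5}$. Changing $Z_{ij}$ by $z$ thus multiplies the Gibbs weights by at most $\exp(C\beta m^{-2/5}|z|)$.

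Let $Z'$ be independent and Gaussian with the same variances, and interpolate along $\sqrt tZ+\sqrt{1-t}Z'$. In the Taylor expansion of the derivative of $\mathbb E\Phi$, the terms of order at most two cancel. The remainder is at most
$$C\beta^2\sup_B\sum_{ij}|B^\perp_{ij}|^3\le C\beta^2m^{3/5}.$$
So the two expected suprema of $\mathsf F$ differ by $o(1)$. By the Efron–Stein inequality, each supremum has variance at most $Cm^{-1}\log^2m$. The Gaussian lower bound therefore transfers.

**Conclusion.** Refining the cells, we find that in the original model both $\sup_{\mathcal B}\mathsf F$ and $\sup_{\mathcal B_\infty}\mathsf F$ converge to $\mathcal D_k(\sigma)$. Likewise $\|\mathbf R^\perp\|_a^2/m\to1$. By (A.3),
$$D_k/m\to\mathcal D_k(\sigma),\qquad\mathsf F(\hat B)\to\mathcal D_k(\sigma),\qquad\|\hat X_k-\hat X_0-\hat B^\perp\|_a=o_P(\sqrt m).$$
Comparing $\hat B$ with its multiples gives $\mathsf N(\hat B)\to\mathcal D_k(\sigma)$.

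For any real $\sigma'$, (A.5) gives
$$\mathcal D_k(\sigma)+2(\sigma'-\sigma)\mathsf S(\hat B)\le\mathcal D_k(\sigma')+o_P(1).$$
This is the claim on the overlap. Finally, up to $o_P(\sqrt m)$ in norm,
$$\hat X_0+w(\hat X_k-\hat X_0)-X=\Pi(Z/a)+(w\hat B^\perp-\sigma\mathbf R^\perp).\tag{A.7}$$
The two terms are orthogonal, and (A.1) gives the loss. ∎

### A.5 Maximizers of the functional

In a *relaxed* state, $P$ and $Q$ may be finite positive semidefinite measures. The integrals defining $\Sigma,\Sigma',N$ still make sense, and $G$ uses the densities $P_{\rm ac},Q_{\rm ac}$ of the absolutely continuous parts. The supremum (2.1) is unchanged, because singular parts are weak limits of densities and $F$ is increasing.

**Lemma A.2.** *Every bounded maximizing sequence $\pi_h$ has a subsequence and a relaxed maximizer $\pi$ such that $\Sigma_h\to\Sigma$ and $\Sigma_h'\to\Sigma'$ uniformly, $G(\pi_h)\to G(\pi)$, and $\limsup G(\pi_h^w)\le G(\pi^w)$ for all $w$.*

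*At a relaxed maximizer, $\Sigma$ and $\Sigma'$ are positive definite. The positive solutions of $x\Sigma x=P_{\rm ac}$ and $y\Sigma'y=Q_{\rm ac}$ satisfy, almost everywhere,*
$$x^{-1}+\mathcal Ay=\Sigma,\qquad y^{-1}+\mathcal Ax=\Sigma'.\tag{A.8}$$

*Proof.* Extract weak limits $u$ of $u_h$ and $\mathsf M$ of $(P_h+u_hu_h^\top)\mu$. Put $P=\mathsf M-uu^\top\mu$, which is positive semidefinite, and do the same for the columns.

By Section A.3, the quantities $\Sigma,\Sigma',S,N$ are uniformly approximated by continuous functions of finitely many cell moments. We may choose cells whose boundaries are null for the limit measures. Hence these quantities converge.

By (2.2), $2\int F(P_{\rm ac},\Sigma)d\mu$ is the infimum of $\int\operatorname{tr}(x^{-1}dP)+\int\operatorname{tr}(x\Sigma)d\mu$ over continuous $x\succ0$. Also $\int u^\top x^{-1}u\,d\mu$ is weakly lower semicontinuous. Together these give the inequality for $G(\pi_h^w)$. It follows that $\pi$ is a maximizer and that $G(\pi_h)\to G(\pi)$.

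Center $\pi$. If $M$ or $M'$ were singular, a change of basis would reduce $\pi$ to order $k-1$, contradicting (3.2). So $\Sigma$ and $\Sigma'$ are positive definite, by (2.5).

If $P_{\rm ac}$ were singular on a set of positive measure, adding $\delta I$ there would gain order $\sqrt\delta$ at a cost $O(\delta)$. So $P_{\rm ac}$ is invertible almost everywhere. We may therefore vary it on sets where it is bounded above and below. By (2.2), the gradient of $2G$ is $x^{-1}+\mathcal Ay$, while that of $N$ is $\Sigma$. This gives (A.8). ∎

### A.6 Proof of Theorem 3.1

Part 1 follows from (2.4) and (3.2). Part 2 follows from Theorem 2.1 and convexity. The threshold is finite because $R^\perp\ne0$.

*Lower bound on the threshold.* Take a centered relaxed maximizer $\pi$, in a basis where $M=M'=\operatorname{diag}(m_l)$. The function $w\mapsto\mathcal F(\pi^w)$ is a convex function minus the quadratic form $N(\pi^w)$, and it is maximal at $w=\mathbf 1$. Every subgradient of the convex part at $\mathbf 1$ thus equals the gradient of the quadratic form. Hence
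$$\mathcal F(\pi^w)\ge\mathcal D_k-N(\pi^{\mathbf 1-w}).$$
Take for $\mathbf 1-w$ the $l$-th basis vector. The left-hand side is then at most $\mathcal D_{k-1}$. By (3.2) and (2.5), we obtain $a_+m_l^2\ge c_+^2$.

Using (2.5) again, and $|S|\le\sqrt{a_+}\|u\|\|v\|$, we get
$$\sqrt c\,e+e'\ge2c^{1/4}\sqrt{ee'}\ge2c^{1/4}c_+\frac{a_-}{a_+}|S|.$$
By (2.3) and the arithmetic–geometric mean inequality,
$$2G\le kc_+^2+N-(\sqrt c\,e+e')/c_+.$$
Therefore $\mathcal D_k\le kc_+^2+2(\sigma-c^{1/4}a_-/a_+)|S|$. Optimizing over rescalings proves part 3.

*Upper bound on the threshold.* Write $R=\xi(s)\cdot\zeta(t)$ with $j$ coordinates. Only $R^\perp$ matters, so after decreasing $j$ we may assume that these coordinates are linearly independent modulo $U$ and $V$. Take $u=\xi$ and $v=\sigma\zeta$ with $\sigma>0$. Then $\Lambda$ and $\Lambda'$ are positive definite.

The map $Q\mapsto(\Lambda'+\mathcal A(\Lambda+\mathcal AQ)^{-1})^{-1}$ is increasing and bounded. Iterating it from zero gives a state with $P=\Sigma^{-1}$ and $Q=\Sigma'^{-1}$. For this state,
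$$G=j(1+c),\qquad S=\sigma,\qquad N=j(1+c)+\sigma^2-\int\operatorname{tr}(P\mathcal AQ)\,d\mu .$$
Hence $\mathcal D_j>\sigma^2+j(1+c)$. At $\sigma^2=2j\sqrt c$, inequality (3.2) gives $\mathcal D_k>kc_+^2$. This proves part 4. ∎

### A.7 Proof of Theorem 3.2

For the state $(\delta u,P_0,\delta v,Q_0)$, the equations (3.1) give
$$c_+\sqrt N-G=\tfrac12\delta^2\big(\sqrt c\,\mathcal E(u)+\mathcal E'(v)\big)+O(\delta^4).$$
Letting $\delta\to0$ and optimizing over $u$ and $v$ yields $\sigma_1^*\le c^{1/4}/\lambda$.

For the converse, rescale so that $P_0=1/c$ and $Q_0=1$. Then $a$ has average one along every row and column, and $|a-1|\le\varepsilon$, where $\varepsilon\to0$ as $\kappa\to1$. In the rest of this proof, constants depend only on $c$.

Take a centered state with $N=1$ and $M=M'$, and put
$$h^2=\int(\sqrt{P\Sigma}-c^{-1/2})^2d\mu+\int(\sqrt{Q\Sigma'}-1)^2d\nu .$$
Expanding the squares gives
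$$c_+-G\ge\tfrac12(\sqrt c\,e+e')+\tfrac12\sqrt c\,h^2.\tag{A.9}$$
By the Cauchy–Schwarz inequality, $\|P\Sigma-1/c\|_1$ and $\|Q\Sigma'-1\|_1$ are at most $2h$. So $e,e'\le2h$. By (2.5), each of $\|u\|^2$, $\|v\|^2$ and $|S|$ is $O(h)$.

Up to factors $1+O(\varepsilon)$, the quantities $\Lambda$, $\Lambda'$ and $\|(uv)^\perp\|_a^2$ equal $\|v\|^2$, $\|u\|^2$ and $\|u\|^2\|v\|^2$.

Let $d$ be the sum of the $L^1$ distances of $P$ and $Q$ from their averages. Both $\Sigma$ and $\Sigma'$ are $1+O(\varepsilon)$, and their oscillations are $O(\varepsilon(d+h))$. It follows that $d\le Ch+C\varepsilon d$, so $d=O(h)$ for small $\varepsilon$. Substituting in the definitions of $e,e',N$ gives
$$e=M'\mathcal E(u)(1+O(\varepsilon h)),\qquad e'=M\mathcal E'(v)(1+O(\varepsilon h)),\qquad MM'=1+O(\varepsilon h).$$
Thus $\sqrt{ee'}\ge|S|/\lambda-C\varepsilon h^2$. For small $\varepsilon$, (A.9) now yields
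$$G+\sigma S\le c_++(\sigma-c^{1/4}/\lambda)|S|-S^2/C .$$
Hence $\sqrt{\mathcal D_1}\le c_++C(\sigma-c^{1/4}/\lambda)_+^2$, which proves both remaining claims. ∎

### A.8 Proof of Theorem 4.1

Let $B_w=\sum w_lB_l$ and $\gamma_l=\mathsf G(B_l)$. The weights $\hat a$ are uniformly consistent, and so are the spans of $\hat U$ and $\hat V$. Hence $\|\hat B_l-B_l^\perp\|_F=o_P(\sqrt m)$.

On $[-2,2]^k$, the quadratic function $w\mapsto\mathsf F(B_w)$ is within $o_P(1)$ of its maximum at $w=\mathbf 1$. Its gradient there is thus $o_P(1)$, which means that
$$w\cdot\gamma+\sigma\mathsf S(B_w)=\tfrac1m\langle B_{\mathbf 1}^\perp,B_w^\perp\rangle_a+o_P(1).$$
As in (A.7), it follows that, uniformly in $w$,
$$\|\hat X_w-X\|_a^2=\|B_{\mathbf 1-w}^\perp\|_a^2+2m\,w\cdot\gamma+mC_\sigma+o_P(m).$$
It remains to show that $\widehat{\mathrm{DOF}}_l/m$ estimates $\gamma_l$.

**A compact set of limits.** Consider bounded maximizing sequences $\pi_h$, together with vectors $\gamma_h$ such that
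$$\mathbf 1\cdot\gamma_h=G(\pi_h)+o(1),\qquad w\cdot\gamma_h\le G(\pi_h^w)+o(1)\quad\text{uniformly on }[-2,2]^k .$$
Let $\mathcal M$ be the set of limit points of the triples $(\Sigma_h,\Sigma_h',\gamma_h)$. It is compact for uniform convergence, by the Arzelà–Ascoli theorem.

Apply (A.5) to the matrices $B_w$, on finer and finer cells, and recall that $\mathsf F(B_{\mathbf 1})\to\mathcal D_k$. In the cell model, $\hat\Sigma_i$ is the matrix $\Sigma(s_i)$ of the attached state, up to the approximation error. Therefore $(\hat\Sigma,\hat\Sigma',\gamma)$ is within $o_P(1)$ of $\mathcal M$, uniformly over the labels.

Fix a point of $\mathcal M$, and take $\pi,x,y$ from Lemma A.2. By (2.2),
$$2w\cdot\gamma\le\int\operatorname{tr}(x^{-1}WP_{\rm ac}W+x\Sigma)\,d\mu+\int\operatorname{tr}(y^{-1}Q_{\rm ac}+yW\Sigma'W)\,d\nu,$$
with equality at $w=\mathbf 1$. The integrals are finite because $x^{-1}\preceq\Sigma$. Differentiating at $w=\mathbf 1$ gives
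$$\gamma_l=\Big(\int x\Sigma\,d\mu+\int y\Sigma'\,d\nu\Big)_{ll}.\tag{A.10}$$

**Convergence of the iteration.** Regard $z=(x,y)$, $p=(P_{\rm ac},Q_{\rm ac})$ and $(\Sigma,\Sigma')$ as functions on $\mathcal S\sqcup\mathcal T$, and denote the last by $\Sigma$. Let $z_L$ be the output of the continuum version of (4.1).

By (A.8) and induction, all iterates are bounded above by $z$, and the positive part is never active. The iterates increase with the number of steps and with $L$. So $z_L$ increases to a solution $\underline z\preceq z$ of (A.8).

Put $d=z-\underline z$. Then $\mathcal Ad=\underline z^{-1}-z^{-1}$, so that $z(\mathcal Ad)z=d+d\underline z^{-1}d$. Since $p=z\Sigma z$, $\mathcal A$ is symmetric, and $\mathcal Ap\preceq\Sigma$, we have
$$\int\operatorname{tr}\big(\Sigma(d+d\underline z^{-1}d)\big)=\int\operatorname{tr}(p\,\mathcal Ad)=\int\operatorname{tr}(d\,\mathcal Ap)\le\int\operatorname{tr}(\Sigma d).$$
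Hence $d=0$.

Thus $\int\operatorname{tr}(z_L\Sigma)$ increases to $\mathbf 1\cdot\gamma$. By Dini's theorem, this convergence is uniform on $\mathcal M$. Since $\Sigma$ is uniformly positive definite on $\mathcal M$, it follows that $z_L\to z$ in $L^1$, uniformly on $\mathcal M$.

For fixed $L$, the iteration (4.1) is Lipschitz in its inputs. Its empirical sums converge to integrals, uniformly over the equicontinuous family $\mathcal M$. With (A.10), this completes the proof. ∎

### A.9 Entrywise consistency of the truncated SVD

Suppose that $\mathbb EY=X$, and let $\tilde X$ be the rank $r$ truncated SVD of $Y$. In terms of pseudo-inverses, $\tilde X=Y\tilde X^+Y$.

Since $\|Y-X^0\|\le C\sqrt m$, Wedin's bound gives $\|\tilde X^+-(X^0)^+\|\le Cm^{-3/2}$. The rows and columns of $Y$ have norm $O(\sqrt m)$. Hence $\|\tilde X-Y(X^0)^+Y\|_\infty\le Cm^{-1/2}$.

By Bernstein's inequality, every row and column of $Y-X^0$ has a projection of norm $O(\log m)$ on the corresponding singular space of $X^0$. As $\|(X^0)^+\|\le C/m$, we conclude that $\|\tilde X-X^0\|_\infty\le Cm^{-1/2}\log m$. ∎
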